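# Uniform Cutoffs for One-Clock L/U Parametric Timed Broadcast Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single number of processes running a parametric timed broadcast protocol (PTBP) is enough to reach a target state under every valuation of the timing parameters. André, Delahaye, Fournier and Lime studied this question for one-clock protocols whose parameters are split into lower and upper bounds (L/U-PTBP). For open parameter intervals, they proved it undecidable in the clique semantics and left it open in the reconfigurable semantics. We prove that it is decidable for one-clock L/U-PTBP in the reconfigurable semantics, whether the intervals are closed, open or unbounded. For this class, the set of suitable network sizes can be computed exactly.

**Keywords:** Parameterized systems, timing parameters, broadcast networks, cutoffs

## 1 Introduction

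The designer of a timed distributed protocol often knows neither how many participants it will have nor the exact values of its delays. The two unknowns interact, since a tighter deadline can often be met by adding processes. It is then natural to ask whether some fixed number of processes copes with all admissible delays.

Unknown delays are modelled by parametric timed automata [AHV93]. Their best-known decidable subclass uses each parameter only as a lower bound or only as an upper bound [HRSV02]. Unknown sizes are modelled by broadcast networks, which are called reconfigurable when each message reaches an arbitrary set of processes [DSTZ12].

PTBP [ADFL19] combine the two, and the question above is their ∃-EF-universality problem. For an L/U-PTBP with closed bounded intervals, it suffices to examine the most restrictive valuation. With open or unbounded intervals there may be no such valuation. Executions may then become longer and longer, and one must determine whether boundedly many processes can be reused throughout. Apart from the two-clock cases inherited from parametric timed automata, this is the only open entry in the summary table of [ADFL19].

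**Contributions.** We show that ∃-EF-universality is decidable for one-clock L/U-PTBP in the reconfigurable semantics, for arbitrary parameter intervals with rational or infinite ends. We also compute the least suitable size (Theorem 1). Strict and non-strict guards are both allowed. The proof has three parts.

1. For a fixed size, positive instances are witnessed by expressions with nested loops. The nesting depth may grow with the size.
2. We remove this dependence. Deep loops are replaced by instantaneous changes of clock values. Each change is implemented by exchanging a process with a spare one, supplied by a bounded number of reusable auxiliary processes.
3. We decide whether a witness of bounded depth exists for *some* size, using a game whose winning region is definable in monadic second-order logic (MSO) on words.

**Related work.** Without parameters, reachability under lossy broadcast is decidable for any number of clocks [AJKS25]. Our use of an ultimately periodic sequence of reachable sets follows that work and [AACMT18]. For the related disjunctive networks, [AJL26] decides whether *some* valuation of L/U parameters reaches a state. These results let the size depend on the valuation. Reuse of processes also arises in liveness, studied in untimed and discrete-time networks in [CMS19, ARZS15].

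Universality for a single L/U automaton with integer parameters is treated in [BLT09]. For a fixed size, open bounds are close to robustness under guard enlargement [Pur00, BMS11]. We handle a fixed size with the rounding argument of [HMP92] and the sequential flows of [CFO21], using a theorem of [GMT26]. The game of Section 7 is in the spirit of the finite-model arguments of [Boj02]. Letting one process imitate another is standard in reconfigurable networks.

**Outline.** Section 2 gives the definitions, and Section 3 treats a fixed size. Section 4 introduces three saturation rules. They are shown sound in Section 5, complete in Section 6 and effective in Section 7. Section 8 concludes.

## 2 Definitions

### 2.1 Parametric timed broadcast protocols

**Definition 1.** A *one-clock PTBP* is a tuple $\mathcal N=(Q,\{x\},\Sigma,\mathbb P,q_0,\Delta)$, with finite sets $Q$ of states, $\Sigma$ of messages, $\mathbb P$ of parameters and $\Delta$ of edges, and an initial state $q_0$. An edge joins two states and carries:

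- a guard, which is a conjunction of constraints $x\bowtie c$ with ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb Q_{\ge0}\cup\mathbb P$;
- an action, which is internal, a broadcast $!!m$ or a reception $??m$;
- possibly a reset of $x$.

The protocol is *L/U* if each parameter occurs only with $<,\le$ or only with $>,\ge$.

A function $\mathit{bounds}$ gives each parameter a non-empty interval of $\mathbb Q_{\ge0}$ with rational or infinite ends. We write $p\in\mathit{bounds}$ when the valuation $p$ respects these intervals.

### 2.2 Networks

A network of size $N$ starts with $N$ processes in $q_0$, each with its own clock at $0$. In a transition, some time elapses and one process takes an enabled internal or broadcast edge. If it broadcasts $m$, an arbitrary set of other processes simultaneously take enabled edges labelled $??m$. This is the *reconfigurable* semantics.

**Problem considered.** Given a state $q_f$, let

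$$\mathrm{Sizes}=\{N\ge1 \mid \text{for all }p\in\mathit{bounds},\text{ some execution of size }N\text{ under }p\text{ brings a process to }q_f\}.$$

The *∃-EF-universality* problem asks whether $\mathrm{Sizes}\ne\emptyset$. Additional processes can stay idle, so this set is upward closed.

**Example 1.** Let $\lambda$ range over $(0,1]$. A process chooses one of three behaviours.

- A supplier broadcasts $m$ whenever it likes.
- A timer broadcasts $\mathit{end}$ when $x=1$.
- A client repeatedly receives $m$ under the guard $x\le\lambda$, resetting $x$. It reaches $q_f$ by receiving $\mathit{end}$ under the same guard.

Three processes suffice for every $\lambda$, although $q_f$ is unreachable for $\lambda=0$. Now let each supplier broadcast only once. Every valuation still admits a suitable size, but at least $1/\lambda-1$ suppliers are needed, so $\mathrm{Sizes}=\emptyset$.

**Theorem 1.** *In the reconfigurable semantics, ∃-EF-universality is decidable for one-clock L/U-PTBP with closed, open or unbounded parameter intervals. When the answer is positive, the least element of $\mathrm{Sizes}$ is computable.*

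## 3 Networks of a fixed size

### 3.1 Rounds and offsets

We rescale so that all constants and finite interval ends are integers. The *critical value* $c$ of a parameter is the infimum of its interval if it is an upper bound, and the supremum otherwise.

- If $c$ belongs to the interval, we substitute it for the parameter.
- If $c$ is finite and outside the interval, the constraints using the parameter become $x\le c+\varepsilon$ or $x\ge c-\varepsilon$ respectively.
- If $c=\infty$, these constraints are called *long*.

Let $M\ge3$ exceed every resulting constant by at least $3$.

Time is cut into *rounds* of length $1$. A process is described by a tuple $(q,k,a,z)$. Here $k\le M$ counts the round changes since its last reset, up to $M$. The *anchor* $a$ is the fractional time of that reset. The *date* $z$ is the fractional time of its last action in the current round, or $0$. We call $(q,k)$ the *control* and $a,z$ the *offsets*. Initially each process is in $(q_0,0,0,0)$. When $k=M$ the anchor is no longer needed, and we reuse it to measure long delays.

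There are two kinds of *steps*.

- An *action step* assigns edges to some processes, and assigns to each receiver a sender of the same message in this step. Each participant chooses a new date $z'\ge z$, and a receiver has the same new date as its sender. If $k<M$, the guard is evaluated on $x=k+z'-a$, and long constraints are false. If $k=M$, the clock counts as larger than every finite bound, and long constraints read $a\ge1-\varepsilon$. A reset sets $(k,a)$ to $(0,z')$.
- A *tick* sets each $z$ to $0$ and each $k$ to $\min(k+1,M)$. If $k$ was $M-1$, the anchor becomes $0$. If $k$ was $M$, it becomes any $a'\le a+\varepsilon$. Otherwise it is unchanged.

Fix a sequence of steps with its controls. The remaining conditions are *hard* constraints $o-o'<m$ or $o-o'\le m$, and *soft* constraints $o-o'\le m+\varepsilon$. Here $m\in\mathbb Z$, and $o,o'$ are offsets or $0$. We use four kinds of solutions.

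| Name | Offsets in | Constraints |
|---|---|---|
| $\varepsilon$-run | $[0,1)$ | as written |
| timing | $[0,1)$ | soft ones weakened to $o-o'<m+1$ |
| weak $\varepsilon$-run | $[0,1]$ | strict ones made non-strict |
| shadow | $\{0,1\}$ | those of a weak $1$-run |

A step of a shadow is *tight* if its soft constraints hold with $\varepsilon=0$.

Let $0<\eta<1$. By linearity, $(1-\eta)$ times a weak $\varepsilon$-run plus $\eta$ times a timing of the same steps is an $(\varepsilon+\eta)$-run. We call this operation *mixing*.

**Lemma 1.** *$N\in\mathrm{Sizes}$ iff, for every $\varepsilon\in(0,1)$, some $\varepsilon$-run of size $N$ from the initial configuration reaches $q_f$.*

*Proof.* Given $\varepsilon$, choose $p$ equal to the critical values that belong to their intervals, within $\varepsilon$ of the other finite ones, and above $M+1+1/\varepsilon$ for the infinite ones. An execution under $p$ becomes an $\varepsilon$-run when we insert ticks at integer times. While $k=M$, we raise the anchor by $\varepsilon$ per tick, up to $1-\varepsilon$.

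Conversely, fix $p$ and take an $\varepsilon$-run. Sort its actions by round, then by date, then by position in the sequence. This preserves the order of the actions of each process and keeps receivers with their senders. For small $\varepsilon$, each constraint $x\le c+\varepsilon$ or $x\ge c-\varepsilon$ implies the original one. A long constraint needs at least $1/\varepsilon-1$ ticks since the last reset, so it also implies the original one. We obtain an execution under $p$. ∎

### 3.2 Schemes

Let $\Pi=(2^{3|Q|(M+1)})!$. A *region* consists of the $N$ controls, the order type of $0$ and the $2N$ offsets, and a *phase* in $\mathbb Z/\Pi\mathbb Z$. The phase counts ticks and has no other effect.

The *region graph* has an edge, labelled by a step, whenever some timing of that step joins the two regions. Timings are invariant under increasing bijections of $[0,1)$, so every path of this graph has a timing.

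A *scheme* is built from edges of the region graph by concatenation and by *loops* $D^\sharp$. Regions must match, and the *body* $D$ of a loop must start and end in the same region. The *height* of a scheme is the nesting depth of its loops. A *$K$-unfolding* is a path obtained by recursively replacing each loop by at least $K\ge1$ copies of its body.

A *corner* is any assignment of $0$ or $1$ to the $2N$ offsets. It need not agree with the order type of a region. We define two judgments between corners.

- For an edge $E$, we have $E:v\leadsto v'$ if its step has a shadow from $v$ to $v'$, and $E:v\to v'$ if this shadow is tight.
- Both judgments compose along concatenations.
- $D^\sharp:v\leadsto v'$ holds if $D:v\leadsto v$, $D:v\leadsto v'$ and $D:v'\leadsto v'$.
- $D^\sharp:v\to v'$ holds if $D:v\to v$, $D:v\leadsto v'$ and $D:v'\to v'$.

Clearly $\to$ implies $\leadsto$.

**Lemma 2.** *Let $E$ have height at most $h$.*

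1. *If $E:v\leadsto v'$, every unfolding of $E$ has a shadow from $v$ to $v'$.*
2. *If $E:v\to v'$, every $K$-unfolding has a weak $(h/K)$-run from $v$ to $v'$.*
3. *The pointwise minimum and maximum of two $\leadsto$-derivations on $E$ are $\leadsto$-derivations.*

*Proof.* We use induction on $E$. Item 1 is immediate. Item 3 holds because solutions of non-strict difference constraints are closed under minimum and maximum.

For item 2, consider a loop unfolded $n\ge K$ times. For each $i\le n$, use weak runs from $v$ to $v$ before the $i$-th copy, a shadow from $v$ to $v'$ in that copy, and weak runs from $v'$ to $v'$ afterwards. The average of these $n$ solutions is a weak $((h-1)/K+1/n)$-run. ∎

We now use the following result. Consider square matrices over $\{0<1<\omega\}$, multiplied in the $(\max,\min)$ semiring. For $e=e^2$, obtain $e^\sharp$ by raising to $\omega$ each entry $e(v,v')=1$ for which there are $w,w'$ with $e(v,w)=e(w',v')=\omega$ and $e(w,w')=1$. A word of matrices defines a layered network: its letters give the capacities of the successive layers, and $\omega$ means no bound.

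**Theorem 2** ([GMT26], Theorem 11 of the arXiv version). *Let $A$ be a finite set of such matrices, and let $s\neq t$ be indices such that column $s$ and row $t$ are always zero. Words over $A$ carry arbitrarily large flows from $s$ to $t$ iff the closure of $A$ under product and $\sharp$ contains a matrix with entry $\omega$ at $(s,t)$.*

**Proposition 1.** *$N\in\mathrm{Sizes}$ iff some scheme $E$ of size $N$, from the initial region to a region containing $q_f$, satisfies $E:\vec0\to v$ for some $v$. This is decidable for each $N$.*

*Proof.* Index matrices by pairs of a region and a corner. Each edge of the region graph gives a matrix supported on its two regions. The entry is $\omega$ for $\to$, it is $1$ for $\leadsto$ without $\to$, and it is $0$ otherwise. Add $s$ and $t$ as two extra regions with one corner each. Add edges of capacity $\omega$ from $s$ to the initial pair, and from every pair containing $q_f$ to $t$. We show that both conditions of the statement are equivalent to the decidable condition of Theorem 2.

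Let $N\in\mathrm{Sizes}$, and take an $\varepsilon$-run to $q_f$ with $\varepsilon<1/K$. It is a timing, so it follows a path. For each $\kappa\in\{1/K,2/K,\dots,1\}$, the rounding $o\mapsto\lfloor o+1-\kappa\rfloor$ gives a shadow.

A soft constraint fails to be tight in this shadow only if $(o'+m,o]$ meets $\kappa+\mathbb Z$. This happens for at most one $\kappa$. Let $\Gamma\ge1$ bound the number of soft constraints in a step. Giving each shadow the weight $1/\Gamma$ yields a flow of value $K/\Gamma$. Hence flows are unbounded.

Next, every non-zero matrix $e$ of the closure has a scheme $E$ for which entries $\ge1$ give $\leadsto$ and entries $\omega$ give $\to$. This is clear for edges and products. For $e^\sharp$ we take $E\,E^\sharp E$. Indeed, $e=e^n$ for large $n$, so by the pigeonhole principle every pair $v,v'$ has some $u$ with

$$e(v,u),\ e(u,u),\ e(u,v')\ \ge\ e(v,v').$$

This handles the unchanged entries. For a raised entry, apply it to $(v,w)$ and $(w',v')$ to obtain $u$ and $u'$. Then $e(u,u')\ge1$, so $E^\sharp:u\to u'$. An entry $\omega$ at $(s,t)$ thus gives the required scheme, once its two extra edges are removed.

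Finally, such a scheme gives $N\in\mathrm{Sizes}$ by Lemma 2, mixing and Lemma 1. ∎

A loop is *instant* if it contains no tick. It is a *wait* if it contains a tick and all its inner loops are instant. Otherwise it is *big*.

A scheme is *normal* if its instant loops have no inner loops and the body of every other loop has a tick as its last factor. A normal scheme without big loops is *simple*. Simple schemes have height at most $2$.

**Lemma 3.** *Every scheme can be replaced by a normal one with the same end regions that satisfies all its judgments.*

*Proof.* For $E$ without ticks, let $E^0$ be $E$ with every $\sharp$ erased. Then $E:u\leadsto u'$ implies $E^0:u\leadsto u'$.

Moreover, $E:u\to u'$ implies $E^0:u\to u'$ when $u$ and $u'$ have the same dates. This follows by induction. Dates never decrease, so they are constant, and a shadow of $E^0$ with constant dates is determined by its first corner. In the case of a loop, the premises $u\leadsto u$ and $u\leadsto u'$ thus force $u'=u$. Hence an instant loop $D^\sharp$ can be replaced by $(D^0)^\sharp$.

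We treat the other loops from the inside out. The body then has a tick outside its inner loops, so $D=D_1D_2$ with $D_1$ ending in a tick. Replace $D^\sharp$ by $D_1(D_2DD_1)^\sharp D_2$. Let $w,w'$ be the corners between $D_1$ and $D_2$ in the first and third premises of a judgment on $D^\sharp$. The new loop satisfies the same kind of judgment from $w$ to $w'$, which suffices. ∎

## 4 Saturation rules

From now on, schemes may have any size.

### 4.1 Local states

A region and a corner are *at rest* if all dates are $0$ in both. The ends of waits and big loops in a derivation on a normal scheme are at rest.

At rest, each process has a *local state* $(\varphi,q,k,\kappa)$, made of the phase, its control and a symbol $\kappa$. We set $\kappa=1^-$ if its anchor in the corner is $1$. Otherwise $\kappa$ is $0$ or $0^+$, according to whether its anchor in the region is zero. We write $\mathrm{loc}(v)$ for the set of these local states, the region being understood.

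A local state is *$(N,\varepsilon,n)$-attainable* if $\varepsilon$-runs of size $N$ with $n$ ticks lead from the initial configuration to a process in $(q,k,a,0)$:

- for $a=0$, if $\kappa=0$;
- for all small enough $a>0$, if $\kappa=0^+$;
- for all $a<1$ close enough to $1$, if $\kappa=1^-$.

It is *available* if there is $N$ such that, for every $\varepsilon>0$, it is $(N,\varepsilon,n)$-attainable for all large enough $n\equiv\varphi\pmod\Pi$.

**Lemma 4.** *Let $E:v\to v'$ have size $N$, height at most $h$ and both ends at rest. Take a $K$-unfolding with $m$ ticks, where $K\ge h/\varepsilon$. If all of $\mathrm{loc}(v)$ is $(N',2\varepsilon,n)$-attainable, then all of $\mathrm{loc}(v')$ is $(NN',2\varepsilon,n+m)$-attainable.*

*Proof.* Mix the weak run of Lemma 2 with a fixed timing. For small $\eta$, each of the $N$ starting processes is produced by its own network of size $N'$. These networks run side by side and share their ticks. As $\eta$ ranges over all small positive values, the final anchors take all the required values. ∎

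We first describe what is attainable at a given round, ignoring phases. Let $S_0=\{(q_0,0,0)\}$. Let $S_{n+1}$ be the union of the sets $\mathrm{loc}(v')$ over all simple schemes $E:v\to v'$ that have both ends at rest, no wait, exactly one tick, and $\mathrm{loc}(v)\subseteq S_n$.

The set $S_{n+1}$ is a function of $S_n$. Hence $S_{n+\Pi}=S_n$ for $n\ge\Pi$. By Lemma 4, the elements of $S_n$ are attainable at round $n$ with a size independent of $\varepsilon$.

### 4.2 Journeys, teams and convoys

A loop moves from one corner to another in small doses. We want to replace most big loops by a direct jump between these corners.

A *piece* is a simple scheme that contains a wait and ends with a tick. A *leg* $L=P_1|\cdots|P_m$ is a concatenation of pieces. The bars are its *stops*, and the judgment $\leadsto$ ignores them.

**Definition 2.** A *journey* on $L$ from $v$ to $v'$ consists of:

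- judgments $P_i:w_i\to w_i'$ between corners with dates $0$, where $w_1=v$ and $w'_m=v'$;
- two derivations of $L:v\leadsto v'$, called its *escorts*.

A process *jumps* at the $i$-th stop if its anchors in $w_i'$ and $w_{i+1}$ differ. Its anchor at that stop must then be $0$ in the first escort and $1$ in the second.

**Definition 3.** A *block* is a leg $L$ with start and end corners $u_g,u'_g$ for $g=0$ (*low*) and $g=1$ (*high*). It is of one of two kinds.

- A *single* block has, for each $g$, a journey from $u_g$ to $u_g'$.
- In a *repeated* block, $L$ starts and ends in the same region. For each $g$ there are journeys from $u_g$ to $u_g$ and from $u'_g$ to $u'_g$, and $L:u_g\leadsto u_g'$.

A *team* is a cyclic sequence of blocks with matching regions and corners. It has two distinguished parts.

- Its *crossing* is a single block with $L:u_0\leadsto u_1'$.
- Its *tour* is a non-empty segment of the cycle that starts and ends with the same region and the same corners $v_0,v_1$.

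Teams will carry out one another's jumps. A *service* is a tuple $(\varphi,q,k,b)$ with $b\in\{0,1,*\}$. A team *provides* it if its tour contains a repeated block with a process, called the *pilot*, such that:

- the pilot has phase and control $(\varphi,q,k)$ at the ends of the leg;
- its anchors in $u_1$ and $u_1'$ differ;
- its anchors in $u_0$ and $u_0'$ differ if $b=*$, and both equal $b$ otherwise.

A set $F$ of services *covers* a block if the following holds whenever a process with phase and control $(\varphi,q,k)$ jumps at a stop in one of its journeys. Either $(\varphi,q,k,*)\in F$, or $(\varphi,q,k,b)\in F$ for some $b\in\{0,1\}$ such that the process has anchor $b$ on both sides of the stop in all low journeys.

**Definition 4.** A *convoy* consists of teams $Z_0,\dots,Z_r$ and distinct services $\sigma_1,\dots,\sigma_r$ such that:

- all blocks are covered by $\{\sigma_1,\dots,\sigma_r\}$;
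- for $j\ge1$, the team $Z_j$ provides $\sigma_j$, and its tour is covered by $\{\sigma_1,\dots,\sigma_{j-1}\}$.

Let $X$ be the least set of local states closed under the following rules.

- **(R1)** If a normal wait satisfies $W:v\to v$, and $\mathrm{loc}(v)\subseteq S_n$ for some $n\ge\Pi$ congruent to its phase, add $\mathrm{loc}(v)$.
- **(R2)** If a simple scheme $E:v\to v'$ has both ends at rest and $\mathrm{loc}(v)\subseteq X$, add $\mathrm{loc}(v')$.
- **(R3)** If every team of a convoy has $\mathrm{loc}(v_0)\subseteq X$, add the set $\mathrm{loc}(v_1)$ of $Z_0$.

## 5 Soundness

**Proposition 2.** *Every element of $X$ is available.*

*Proof.* Rule (R2) preserves availability by Lemma 4.

For (R1), let the body $D$ of $W$ have $d$ ticks, so that $\Pi$ divides $d$. The set $\mathrm{loc}(v)$ is attainable at the rounds $n,n+\Pi,\dots,n+d-\Pi$, with a size independent of $\varepsilon$. Apply Lemma 4 to $D^j:v\to v$ for all $j\ge1$.

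It remains to treat (R3). Let $N$ bound the sizes of the teams. Let $d$ be a common multiple of $\Pi$ and of the numbers of ticks in the bodies of all their waits. We use the following *copies* of teams.

- There is one copy of $Z_0$.
- For each *depth* $\ell\in\{1,\dots,r\}$, each $j\ge1$, and each residue modulo $d$ compatible with the starting phase of the tour of $Z_j$, there is a *pool* of $2N+1$ pairs of copies of $Z_j$.

Each pair has one more process, its *spare*. The spare imitates the pilot of one of the two copies: it receives from the same senders and broadcasts to nobody.

Fix $K$ and put $\varepsilon=1/K$. The population above does not depend on $K$. Each copy starts at the beginning of its tour, at a round with its residue (for $Z_0$, with the right phase). We take these rounds so large that the sets $\mathrm{loc}(v_0)$ are attainable with tolerance $\varepsilon$ there and at all later rounds of the same phase.

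*Step 1: the schedule.* A *pass* is a $K$-unfolding of a leg in which every wait lasts a multiple of $d$ ticks. A single block is traversed in one pass, and a repeated block in $2K$ passes.

A *move* consists of $d$ traversals of the whole cycle. A *trip* consists of $d$ traversals of the tour. Both last a multiple of $d$ ticks. The *meeting* of a trip is the end of the $K$-th pass of the providing block, in the first traversal. Modulo $d$, its round is the residue of the copy plus a constant depending only on $j$. Thus every residue compatible with the phase of $\sigma_j$ is the meeting residue of some pool at each depth.

There are $K$ epochs. In each of them, all copies make one move, one after another. Moves have depth $0$. When a move or trip of depth $\ell$ arrives at a stop, we proceed as follows.

1. For each process that jumps there in some journey, choose a service $\sigma_j$ covering it as in Definition 4. Book two pairs of copies of $Z_j$ of depth $\ell+1$ whose meeting residue is that of the stop. Avoid the pair containing the copy whose move is in progress.
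2. The booked copies perform their trips up to the meeting, one after another, treating their own stops recursively.
3. The stop and these meetings are declared *simultaneous*.
4. The booked copies finish their trips, one after another, and the caller resumes.

The index $j$ decreases strictly along nested trips, so depths never exceed $r$. At most one stop per depth is being served, so the pools are large enough.

This procedure lists the declarations in an order that agrees with the order in which each copy encounters them. Every stop and every meeting ends a piece, and that piece contains a wait. Treat the declarations in order, lengthening these waits by multiples of $d$ ticks. Simultaneous points then fall at the same round.

Each copy now follows a definite path of its region graph. We fix a timing of each of these paths.

*Step 2: weak runs.* In epoch $i\in\{0,\dots,K-1\}$, put $\theta=i\varepsilon$. A copy has *level* $\theta$ until the first pass of the crossing in its move, and level $\theta+\varepsilon$ afterwards. Between blocks, a copy of level $\theta'$ will have the offsets $(1-\theta')u_0+\theta'u_1$.

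By Lemma 2, a journey gives a weak $2\varepsilon$-run on each piece of a pass, and a $\leadsto$-derivation gives a shadow. On each pass we take a convex combination of these solutions.

- In a single block at level $\theta'$, the low journey has weight $1-\theta'$ and the high journey has weight $\theta'$.
- In the pass that raises the level, they have weights $1-\theta-\varepsilon$ and $\theta$. The shadow from $u_0$ to $u_1'$ has weight $\varepsilon$.
- In a repeated block, the low and high totals are $1-\theta'$ and $\theta'$. For each $g$, choose $0=c_0\le\dots\le c_{2K}=1$ with increments at most $\varepsilon$. In the $n$-th pass, split the total for $g$ in the proportions $1-c_n$, $c_n-c_{n-1}$ and $c_{n-1}$. These go to the journey at $u_g$, the shadow from $u_g$ to $u_g'$ and the journey at $u_g'$.

For each $g$, the value $c_K$ can be chosen freely in $[0,1]$.

We then make a correction. Each low journey hands weight $\varepsilon$ to each of its escorts, and each high journey hands $7\varepsilon$ to each of its escorts. A journey whose weight is too small for this hands all of it to its first escort. The ends of the pass are unchanged.

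Shadows now have total weight at most $\varepsilon+4\varepsilon+28\varepsilon$. We therefore have a weak $35\varepsilon$-run, except that anchors may change at stops.

Put $I_*=[0,1]$, $I_0=[0,\theta]$ and $I_1=[1-\theta,1]$.

*Claim. If an anchor changes at a stop, and the chosen service has last component $b$, then its old and new values lie in $I_b$, at distance at least $\varepsilon$ from the ends.*

The process jumps in some journey that made its full correction. Its escorts give weight at least $\varepsilon$ to both values $0$ and $1$, which settles $b=*$.

For $b\in\{0,1\}$, this journey is high, so both values receive weight at least $7\varepsilon$ from its escorts. The low journeys all give the value $b$. They had total weight at least $1-\theta-2\varepsilon$ and lost at most $4\varepsilon$. Hence $b$ has weight at least $1-\theta+\varepsilon$, and $1-b$ has weight at least $7\varepsilon$. This proves the claim.

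Every booked copy has level at least $\theta$. By choosing its two values $c_K$, we can thus give its pilot any anchor in $I_b$ at the meeting.

*Step 3: exchanges.* Mix each weak run with the timing fixed in Step 1, using $\eta\le\varepsilon/2$. Offsets move by at most $\eta$. Suppose an anchor now changes from $a$ to $a'$ at a stop. Both values lie in $I_b$ at distance at least $\eta$ from the ends. So the mixed anchor of a booked pilot can be made equal to either of them.

Take the first pair booked for this process. Give the anchor $a'$ to the pilot that the spare imitates, and the anchor $a$ to the other pilot. At the stop, the spare takes over the role of the jumping process. The jumping process becomes the spare and imitates the other pilot. Each of the two is in exactly the tuple $(q,k,\cdot,0)$ that its new role requires, so no actual process changes its anchor.

The jumping process may itself be a pilot imitated by a spare. In that case the second pair performs the same exchange for that spare.

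These choices are not circular. The values $c_K$ of a trip are chosen when it is booked. At that time $a$, $a'$ and the positions of the spares concerned are known from earlier choices. Values that are not needed are chosen arbitrarily.

We obtain a $36\varepsilon$-run. For small $\eta$, each starting process is produced by its own network, of a size independent of $K$. The copy of $Z_0$ ends at level $1$, that is, in the mixture of $v_1$ with its fixed timing. Letting $\eta$ vary shows that $\mathrm{loc}(v_1)$ is attainable at that round. Delaying the whole construction by multiples of $\Pi$ gives all later rounds of the same phase. Since $K$ was arbitrary, $\mathrm{loc}(v_1)$ is available. ∎

## 6 Completeness

For a normal scheme $E$, obtain $E^\flat$ by recursively replacing each big loop $C^\sharp$ by

$$\langle C\rangle=C^\flat\,|\,C^\flat .$$

If $C^\sharp$ is big, then $C^\flat$ and $\langle C\rangle$ are legs, by induction. Definition 2 also makes sense for an arbitrary $E^\flat$.

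**Lemma 5.** *If $E:v\leadsto v'$, then $E^\flat:v\leadsto v'$. A derivation of $E:v\to v'$ yields a journey on $E^\flat$ from $v$ to $v'$. At the central stop of each $\langle C\rangle$, this journey goes from $y$ to $y'$ for some judgment $C^\sharp:y\to y'$ of the derivation.*

*Proof.* We use induction, and only a big loop needs attention. For $\leadsto$, concatenate its last two premises.

For $C^\sharp:y\to y'$, use a journey from $y$ to $y$ on the first half and a journey from $y'$ to $y'$ on the second. Let $e,e'$ be their first escorts, and let $c$ derive $C^\flat:y\leadsto y'$. Both concatenations $ec$ and $ce'$ derive $\langle C\rangle:y\leadsto y'$.

Their minimum is a derivation by Lemma 2. It has anchor $0$ wherever $e$ or $e'$ does, and its central corner is $\min(y,y')$. It is therefore a first escort. The second escort is obtained in the same way with maxima. ∎

A journey on $\langle C\rangle$ can of course also stay at $y$ or stay at $y'$.

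**Lemma 6.** *Let $E:v\to v'$ be normal, with both ends at rest and $\mathrm{loc}(v)\subseteq X$. Then $\mathrm{loc}(v')\subseteq X$. Moreover, $\mathrm{loc}(y)\subseteq X$ for every judgment $C^\sharp:y\to y'$ on a big loop in the derivation.*

*Proof.* We use induction on the height. Rule (R2) handles the simple factors between big loops, so let $E=D^\sharp$ be big. We build a convoy that gives $\mathrm{loc}(v')\subseteq X$. The second assertion then follows from the induction hypothesis for $D:v\to v$ and $D:v'\to v'$.

A *visit* is an occurrence of a $\to$-judgment on a big loop within one of these two premises. It is *low* in the first premise and *high* in the second. The *parent* of a big loop inside $D$ is the body $B$ of the smallest big loop strictly containing it. Each visit lies in a derivation of a judgment $B:u\to u$.

The team $Z_0$ is the single block $D^\flat$, with its low journey at $v$ and its high journey at $v'$. This block is both the tour and the crossing.

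Next, take a big loop $C^\sharp$ inside $D$ and a low visit $\alpha:y\to y'$ of it. Take a visit $\beta:w\to w'$ of the same loop that is either $\alpha$ itself or high. We build a team $Z(\alpha,\beta)$ with $v_0=y$ and $v_1=w$.

*The tour.* In the parent $B$, replace each outermost big loop $H^\sharp$ by $H^\flat\,[H^\flat]\,\langle H\rangle$, where the square brackets denote a repeated block. Read the result cyclically, starting at $[C^\flat]$. The factors between repeated blocks are single blocks.

The low journeys follow the derivation on $B$ that contains $\alpha$. The high journeys follow the one that contains $\beta$. Each derivation prescribes a change of corner at $H^\sharp$, which is made as follows.

- The high change is made by the repeated block.
- If $\beta=\alpha$, so is the low change.
- If $\beta$ is high, the low change is made at the central stop of $\langle H\rangle$. The repeated block then uses the same low journey twice.

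*The rest of the cycle.* If $\beta=\alpha$, add as the crossing a single block $C^\flat$ with both journeys at $y$.

Otherwise, write $D=C_0$, $C=C_m$ and $C_{i-1}=U_iC_i^\sharp V_i$. Add the three single blocks

$$\langle C_m\rangle V_m^\flat\cdots\langle C_1\rangle V_1^\flat,\qquad D^\flat,\qquad U_1^\flat\langle C_1\rangle\cdots U_m^\flat\langle C_m\rangle .$$

The middle one is the block of $Z_0$ and is the crossing.

The visit $\alpha$ is the last of a chain of visits $C_i^\sharp:y_i\to y_i'$. For $i<m$, the next visit lies in a premise $C_i:\bar y_i\to\bar y_i$ with $\bar y_i\in\{y_i,y_i'\}$. Put $\bar y_m=y$. The low journey crosses $\langle C_i\rangle$ from $\bar y_i$ to $y_i'$ in the first block, and from $y_i$ to $\bar y_i$ in the third. Elsewhere it follows the derivation. It thus leads from $y$ to $v$, and back from $v$ to $y$. The high journeys are built from $\beta$ in the same way.

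*Services.* Every process whose anchor is changed by $\beta$ is a pilot of $Z(\alpha,\beta)$. The last component of its service is $*$ if $\beta=\alpha$, and its anchor in $y$ otherwise.

Consider a process that jumps at the central stop of some $\langle H\rangle$, in any of our blocks.

- If a low visit $\alpha'$ of $H^\sharp$ changes its anchor, then $Z(\alpha',\alpha')$ provides a service covering it.
- Otherwise the jump comes from a high visit $\beta'$. The block then belongs to $Z_0$ or to a team with $\beta$ high, so it has only one low journey. The corners of that journey at the stop are ends of a low visit $\alpha'$, and both ends give the process the same anchor $b$. Hence $Z(\alpha',\beta')$ provides a service covering it.

*Order.* List first the teams $Z(\alpha,\alpha)$ and then the others. Sort each group by increasing height of the parent.

In a tour of the first group, all jumps come from low visits of loops whose parent is lower than $B$. In a tour of the second group, each jump comes from a low visit or from a loop whose parent is lower than $B$. So every tour is covered by services of earlier teams.

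List each team once per service it provides, and keep only the first occurrence of each service. This gives a convoy. The induction hypothesis for $D:v\to v$ gives $\mathrm{loc}(y)\subseteq X$ for all low visits, so (R3) applies. ∎

**Proposition 3.** *$\mathrm{Sizes}\ne\emptyset$ iff some local state in $X$ has state $q_f$.*

*Proof.* The "if" direction follows from Proposition 2 and Lemma 1.

Conversely, take a scheme from Proposition 1. Append $M$ ticks and then a loop of $\Pi$ ticks that leaves the anchors unchanged. Make the result normal by Lemma 3.

Replacing a loop $D^\sharp$ by $DD^\sharp$ preserves its judgments. We may therefore assume that the first non-instant loop is a wait, preceded by $n\ge\Pi$ ticks. Cutting the preceding part into factors with one tick each shows that the local states at the start of this wait are in $S_n$. They belong to $X$ by (R1). Lemma 6 applies to the rest of the scheme. ∎

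## 7 Networks of unknown size

The rules quantify over schemes of bounded height but arbitrary size. Two of their requirements concern several processes at once: a loop must return to its region, and each reception needs a sender. We treat them in turn.

### 7.1 Returning to a region

Let $\mathbb D_0=\mathbb Q\cap[0,1)$. Obtain $\mathbb D_{j+1}$ from $\mathbb D_j$ by inserting, immediately after each element $e$, the lexicographically ordered set $\{e\}\times\{1,2,3,4\}\times\mathbb Q$.

Each $\mathbb D_j$ is countable and dense, with least element $0$ and no greatest element. It is thus isomorphic to $\mathbb D_0$, and timings may take their values in it.

Let $f_{j+1}$ be the increasing partial map on $\mathbb D_{j+1}$ that fixes $\mathbb D_j$ and sends

$$(e,1,r)\mapsto(e,2,r),\qquad(e,4,r)\mapsto(e,3,r).$$

A scheme of height at most $h$ is *canonical* if the path obtained by erasing every $\sharp$ has a timing in $\mathbb D_h$ in which each loop leads from some tuple of offsets $u$ to $f_j(u)$, for some $j\le h$. Once $j$ is given, this can be checked process by process. It implies that both ends of the loop have the same order type.

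**Lemma 7.** *Every scheme becomes canonical when its loops $D^\sharp$ are recursively replaced by $D^m(D^m)^\sharp D^m$, for a suitable $m$.*

*Proof.* Associate with a scheme the relation between the first and last offsets of the timings of its erased path. These relations are unions of order types, so they lie in a finite monoid. Choose $m$ such that all $m$-th powers are idempotent. Raise all bodies to the power $m$, from the inside out.

It suffices to prove the following. If the relation $\rho$ of a body is idempotent and contains a pair $(s,s')$ over $\mathbb D_j$, then there is $u$ over $\mathbb D_{j+1}$ with

$$(s,u),\quad(u,f_{j+1}(u)),\quad(f_{j+1}(u),s')\ \in\ \rho .$$

The lemma then follows by induction on the height, applied to the three copies of the body.

By idempotence, $\rho$ is transitive and there are arbitrarily long $\rho$-chains from $s$ to $s'$ over $\mathbb D_j$. By Ramsey's theorem, one of them has inner terms $u_1,u_2,u_3$ such that $(u_1,u_2)$, $(u_1,u_3)$ and $(u_2,u_3)$ have the same order type over $0,s,s'$.

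Call a coordinate $o$ *moving* if $u_1(o)\neq u_2(o)$, and let $J_o$ be the closed interval between these values. The tuples $u_1$ and $u_2$ have the same order type over $0,s,s'$. Hence $J_o$ contains neither $0$, nor a value of $s$ or $s'$, nor the value of a coordinate that does not move. For the same reason, the intervals of coordinates moving in opposite directions are disjoint.

Let $o,o'$ both move upwards. The equality $u_1(o)=u_2(o')$ would give $u_2(o')=u_3(o')$, which is false. So $J_o$ meets $J_{o'}$ iff $u_1(o)<u_2(o')$ and $u_1(o')<u_2(o)$. This relation is transitive, because $u_1(o)<u_2(o')<u_3(o'')$ implies $u_1(o)<u_2(o'')$. Downward coordinates are symmetric.

The moving coordinates thus form classes that occupy disjoint intervals. In each class, all values of $u_1$ lie on one side of all values of $u_2$, and the two are ordered alike. Choose a point $e$ in the interval of each class, and rationals $r_o$ ordered like the values $u_1(o)$. Set $u(o)=(e,1,r_o)$ for upward coordinates, $u(o)=(e,4,r_o)$ for downward ones, and $u(o)=u_1(o)$ otherwise. Then $(s,u,f_{j+1}(u),s')$ has the order type of $(s,u_1,u_2,s')$. ∎

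### 7.2 Matching receptions

A *trace* over a finite word $w$ assigns to each position a label from a finite set and a tuple of rationals of fixed length. Each coordinate has a *sort* in $\{0,\dots,h\}$. A label may declare that a message from a finite set is sent or received. Its *datum* consists of designated coordinates, one of each sort.

A set of traces is *regular* if it is recognized by a finite automaton that reads the letters, the labels and, for each sort, the joint order type of the current and previous coordinates of that sort. A family of traces over $w$ is *closed* if each reception is matched by a sending with the same position, message and datum.

**Lemma 8.** *Given regular sets $\mathcal T'\subseteq\mathcal T$, one can decide whether some word has a finite closed family of traces in $\mathcal T$ that meets $\mathcal T'$.*

*Proof.* Fix $w$, and consider a game whose nodes are pairs of a position and a message. At a node, Eve chooses a trace in $\mathcal T$ that sends this message at this position, with some datum $\delta$. Adam chooses a reception of this trace, with some datum $\delta'$, and the play continues from its node. The *colour* of the move is the vector of signs of $\delta'-\delta$.

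A player who cannot move loses. Eve wins an infinite play if, in each sort, increases occur infinitely often exactly when decreases do.

We claim that the family exists over $w$ iff some trace in $\mathcal T'$ has all its receptions at nodes that are winning for Eve.

Given the family, Eve always answers with a member that matches the last reception. The data stay in a finite set, so she wins.

Conversely, the game is finite once we identify choices of Eve that allow the same nodes and colours in reply. The winning condition is a Muller condition, so Eve has a finite-memory winning strategy [GTW02]. Let $B$ be the number of pairs of a node and a memory state. In a play following this strategy, no sort has more than $B$ decreases without an increase. Otherwise Adam could repeat a cycle and win. The same holds for increases.

Let $\ell$ bound the number of rationals in a trace over $w$. We may apply an increasing map to each sort of a trace without leaving $\mathcal T$ or $\mathcal T'$. Start with the given trace of $\mathcal T'$, with values in $\{1,\dots,\ell\}$. For each reception, with its memory state and its datum $\delta$, add the trace chosen by Eve, with datum exactly $\delta$. In each sort $i$, place its smaller values on consecutive integers just below $\min(\delta_i,0)$, and its larger values just above $\max(\delta_i,0)$. Continue with the receptions of the new traces.

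After an increase the coordinate is positive, and after a decrease it is negative. All data are therefore integers of absolute value at most $(B+1)\ell$. Only finitely many triples of a node, a memory state and a datum arise, so the family is finite. This proves the claim.

It remains to express the claim in MSO over $w$. Consider the statement "Eve has a choice at this node all of whose replies lie in given sets of nodes, one set for each colour". It is a regular property of the word annotated with the node and the sets. Indeed, an automaton can guess the trace, keeping the datum in additional constant coordinates. It only needs to record order types, since by density every consistent sequence of them is realizable.

After a product with a deterministic parity automaton for the winning condition, Eve's winning region is a nested fixpoint of this operator [GTW02]. It is therefore MSO-definable. The condition on $\mathcal T'$ is expressed in the same way. Satisfiability of MSO on finite words is decidable. ∎

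### 7.3 The algorithm

**Proposition 4.** *The set $X$ is computable.*

*Proof.* There are finitely many local states and finitely many lists of distinct services. To apply (R3), it thus suffices to decide questions of the following form. Is there a team such that:

- $\mathrm{loc}(v_0)$ is included in a given set;
- its cycle and its tour are covered by given sets of services;
- it provides a given service, or has a given element in $\mathrm{loc}(v_1)$?

*Reduction to canonical teams.* View a team as a scheme, with loops around its repeated blocks, its tour and its whole cycle. Its height is at most $5$. Apply Lemma 7 and keep the body of the outermost loop.

The result is again a team. Journeys can be concatenated, and the new copies before and after a repeated block are single blocks that stay at its start and end corners. We take one bracketed power of the old tour as the tour, and one copy of the old crossing as the crossing. The three properties above are preserved. So we may restrict the question to canonical teams.

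*Encoding.* Let the word $w$ record the shape of the team. It lists which steps are ticks, the phases, the stops, the blocks and distinguished parts, and the loop brackets with their indices $j$.

A trace describes one process. It records its controls, its edges and its offsets in the canonical timing, together with their values at the currently open brackets. An element of $\mathbb D_5$ is coded by a finite label and one rational of each sort $0,\dots,5$, unused rationals being ignored. The order and the maps $f_j$ only need comparisons within a sort.

The trace also records the bits of the process in all corners of all derivations. There are boundedly many of them at each position. A block has at most four journeys, eight escorts and two further derivations. Each of these puts at most $3^2$ judgments on a step, indexed by the choices of premises at the enclosing loops.

The message of a trace consists of the protocol message, the bits of the new date in all these judgments, and the finite label of the new date in the timing. The rationals of that date form the datum.

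Apart from the matching of receivers with senders, every requirement is now checked separately on each process by a finite automaton. This includes guards, tightness, the loop rules, canonicity, escorts, covering and the starting local states. These checks define $\mathcal T$. The subset $\mathcal T'$ also requires the process to be a suitable pilot, or to have the given local state in $v_1$.

A canonical team gives a finite closed family, with unused rationals set to $0$. Conversely, a finite closed family gives a team, by choosing a sender for each reception and reading the regions off the timing. Lemma 8 therefore decides the question.

The schemes in (R1), in (R2) and in the definition of $S_{n+1}$ are handled by the same encoding, with a single derivation. Their defining properties survive Lemma 7, provided that for (R1) we keep only the central loop. We compute $S_0,\dots,S_{2\Pi}$ and then apply the three rules until nothing is added. ∎

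*Proof of Theorem 1.* By Propositions 3 and 4, we can decide whether $\mathrm{Sizes}$ is empty. If it is not, we test $N=1,2,\dots$ with Proposition 1 until we find its least element. ∎

## 8 Conclusion

Table 1 gives the status of ∃-EF-universality for one-clock L/U-PTBP. With closed bounded intervals, both semantics are decidable. With open or unbounded intervals, decidability depends on the communication topology.

| Semantics | Closed bounded | Open bounded | Unbounded |
|---|---|---|---|
| Clique | decidable [ADFL19] | undecidable [ADFL19] | undecidable [ADFL19] |
| Reconfigurable | decidable [ADFL19] | **decidable (Theorem 1)** | **decidable (Theorem 1)** |

*Table 1. ∃-EF-universality for one-clock L/U-PTBP.*

We have not determined the complexity of the problem. We also leave open the case of several clocks, since the exchange of Section 5 matches a single anchor. The two-clock undecidability quoted in [ADFL19] does not settle this case, as it comes from networks with a controller [ADM04]. Without a controller, the parameter-free problem is decidable [AJKS25].
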